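\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Nearly Sharp Step Counts for Newton's Method in a Mean Field Game with Discrete Initial Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Graber and Zimmerman reduced a one-dimensional mean field game, with terminal cost equal to the density and an initial measure made of $n$ atoms, to $n$ equations, which they solved by Newton's method.
For equal weights and their initial guess, we determine the worst-case number of Newton-type steps up to logarithmic factors.
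The undamped method can break down after one step.
Whatever step sizes or diagonal regularization are used, a method whose iterates keep every cell nonempty can need order $n^{1/3}$ steps to account for even half of the players.
With unequal weights it can need order $n$ steps to reach a fixed accuracy.
Conversely, for equal weights, Newton's method with a simple continuation rule reaches relative residual $\varepsilon$ in $O(n^{1/3}\log^3 n+\log\log(1/\varepsilon))$ steps of exact arithmetic, however close together the atoms are.
\end{abstract}

\maketitle

\section{Introduction}

The theory of mean field games, which goes back to Lasry and Lions \cite{LL} and Huang, Malham\'e, and Caines \cite{HMC}, describes Nash equilibria among a continuum of players.
We are concerned here with a first-order model studied by Graber and Zimmerman \cite{GZ}.
A player who moves from $x\in\R$ to $y\in\R$ pays
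\begin{equation}\label{eq:cost}
(x-y)^2+f(y),
\end{equation}
where $f$ is the final density of the population.
The initial distribution is $\sum_{j=1}^n a_j\delta_{x_j}$.
It is shown in \cite{GZ} that there is a unique equilibrium, and that its density is the upper envelope of $n$ parabolic ``bubbles'' centered at the atoms.
The heights of the bubbles solve a system $F(C)=a$, where $F$ is the gradient of a strictly convex function on its natural domain.

Graber and Zimmerman solve this system by Newton's method.
They raise the question of global convergence, and they report that a few steps usually suffice but that the iteration seems to fail when the atoms are close together.
We ask how far their method can be improved, and we give two answers:
\begin{enumerate}
\item from their initial guess, no Newton-type method (Definition \ref{def:type}) handles $n$ equal atoms in fewer than order $n^{1/3}$ steps in the worst case, and
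\item one such method attains this order up to logarithms, uniformly in the positions of the atoms.
\end{enumerate}
The lower bound has a short explanation.
One atom makes a bubble of radius about $n^{-1/3}$, while a crowd of total mass one needs a radius of order one.
A Newton step does not detect a bubble before touching it, and it may not jump over one.
A row of small bubbles therefore holds the crowd back.
Most of our work goes into showing that no configuration is substantially worse.
Collisions between large bubbles are more delicate than this example, but we prove that they are rare (Proposition \ref{pr:rare}).

Games such as \eqref{eq:cost} are closely tied to optimal transport \cite{BC}, and systems like $F(C)=a$ appear in semi-discrete unbalanced transport \cite{BSW} and in Lagrangian schemes \cite{GMN,Sar}.
The closest convergence theorem we know is that of Kitagawa, M\'erigot, and Thibert \cite{KMT} for the damped Newton method in semi-discrete transport.
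Its rate depends on the configuration, and it assumes a fixed source density with a connectedness property, whereas here $f$ is unknown and its support may be disconnected.
Continuation is classical \cite{Deu}; Cances and Leclerc \cite{CL} use a bisection version of it for one-dimensional partial transport.
Our lower bound borrows the idea of revealing one coordinate per step from Nesterov \cite{Nes}, and our class of methods is modeled on that of Arjevani and Shamir \cite{AS}.
We know of no earlier global bound, upper or lower, on the number of Newton steps for this game.

\section{Formulation of the computational problem}\label{sec:form}

Fix $n\ge2$, points $x_1<\dots<x_n$, and positive weights $a_j$ with sum one.
Let $a_{\min}$ be the smallest weight.
Inequalities and absolute values of vectors and matrices are taken entrywise.
The constants implied by $\lesssim$ and $O(\cdot)$ are absolute.

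For $C\in\R^n$, put
\[
f_j(y)=C_j-(y-x_j)^2,\quad f=f^{(C)}=\max\{0,f_1,\dots,f_n\},\quad E_j=\{f_j=f\},\quad F_j(C)=\int_{E_j}f.
\]
We call $E_j$ the $j$th \emph{cell}, and we let $\GG=\{C:F_j(C)>0\text{ for all }j\}$.
When $C$ has positive entries, set $r_j=\sqrt{C_j}$, $d_i=x_{i+1}-x_i$, and
\[
\gamma_i=\frac{C_i-C_{i+1}}{2d_i}+\frac{x_i+x_{i+1}}2,\qquad
\alpha_j=\max\{\gamma_{j-1},x_j-r_j\},\qquad \beta_j=\min\{\gamma_j,x_j+r_j\},
\]
with $\gamma_0=-\infty$ and $\gamma_n=+\infty$. We write $\ell_j=\beta_j-\alpha_j$.

\begin{proposition}[{\cite[Theorem 2.8 and Section 3]{GZ}}]\label{pr:GZ}
The map $F$ is continuous on $\R^n$ and is a $C^1$ bijection from $\GG$ onto $(0,\infty)^n$.
The equilibrium density is $f^{(C)}$, where $F(C)=a$.
A positive vector lies in $\GG$ if and only if every $\ell_j$ is positive.
In that case $E_j=[\alpha_j,\beta_j]$, and $A=A(C):=DF(C)$ is given by
\begin{equation}\label{eq:A}
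(Az)_j=\ell_jz_j+h_jV_j(z)-h_{j-1}V_{j-1}(z),\qquad V_i(z)=\frac{z_i-z_{i+1}}{2d_i}.
\end{equation}
Here $h_i=f(\beta_i)=f(\alpha_{i+1})$, and the terms containing $h_0=h_n=0$ are omitted.
\end{proposition}

The off-diagonal entries of $A$ are nonpositive, as in the proof of \cite[Lemma 5.1]{GZ}; the minus signs are missing from the statement of \cite[Theorem 3.11]{GZ}.
Outside $\GG$, some $F_j$ takes its minimum value zero, so $DF$ either does not exist or has a zero row.
A Newton step can therefore be taken only from a point of $\GG$.

\begin{definition}\label{def:type}
A sequence $C^{(0)},C^{(1)},\dots$ in $\GG$ is of \emph{Newton type} if each $C^{(k+1)}-C^{(0)}$ is a sum of vectors $M(F(C^{(i)})-a)$ with $i\le k$, where each $M$ is built from diagonal matrices and $A(C^{(0)}),\dots,A(C^{(k)})$ by sums, products, and inverses.
\end{definition}

This allows arbitrary step sizes, diagonal regularization, momentum, and returns to earlier iterates.
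The coefficients may be chosen with full knowledge of the solution, and trial points outside $\GG$ are not counted.

We consider two initial guesses.
The one in \cite{GZ} is $C^{(0)}_j=(3a_j/4)^{2/3}$.
The \emph{flat} guess is $C^{(0)}=\rho^2\one$, where $\rho=(3a_{\min}/4)^{1/3}$ and $\one=(1,\dots,1)$; it always lies in $\GG$.
For equal weights the two coincide.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $C^{(0)}$ be either initial guess. In each of the following instances, $C^{(0)}\in\GG$.
\begin{enumerate}
\item For every $n\ge37$ there is an instance with equal weights in which the first undamped Newton step leaves $\GG$.
\item For every $n\ge128$ there is an instance with equal weights in which every sequence of Newton type has $\sum_jF_j(C^{(k)})\le1/2$ for all $k<\lfloor(n/16)^{1/3}\rfloor$.
\item For every $n\ge3$ there is an instance with $a_{\min}\gtrsim n^{-3}$ in which every sequence of Newton type has $\sum_jF_j(C^{(k)})\le2/3$ for all $k\le n-2$.
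\end{enumerate}
\end{theorem}

In (2), both the $\ell^1$ residual and the $L^1$ error in the density are thus at least $1/2$. In (3) they are at least $1/3$.

For the upper bound, start from the flat guess and put
\[
b(t)=(1-t)F(C^{(0)})+ta,\qquad N=\max\{1/a_{\min},N_0\},
\]
where $N_0$ is a sufficiently large absolute constant.
Call $C$ \emph{accurate at $t$} if $|F(C)-b(t)|\le N^{-2}b(t)$.

\begin{definition}[Continuation by bisection]\label{def:alg}
To process an interval $[t,t']$ from a point accurate at $t$, take up to $\lceil\log_2\log_2N^2\rceil$ undamped Newton steps for the equation $F(C)=b(t')$, and return the first iterate that is accurate at $t'$.
If an iterate leaves $\GG$ or none is accurate, the attempt \emph{fails}: discard it and process the two halves of $[t,t']$ in order.
The algorithm processes $[0,1]$ from $C^{(0)}$ and then takes undamped Newton steps for $F(C)=a$.
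\end{definition}

Since $b(t')-F(C)=(1-t')(F(C^{(0)})-a)-(F(C)-a)$, the iterates that lie in $\GG$ form a sequence of Newton type.

\begin{theorem}[Upper bound]\label{thm:upper}
For all positions and weights and all $0<\varepsilon<1/4$, the algorithm of Definition \ref{def:alg}, run in exact arithmetic, finds $C$ with $|F(C)-a|\le\varepsilon a$ in
\[
O\big(N^{1/3}\log^3N+\log\log(1/\varepsilon)\big)
\]
Newton steps, including discarded ones. For equal weights, $N=\max\{n,N_0\}$.
\end{theorem}

Section \ref{sec:structure} collects estimates on the Jacobian.
Theorem \ref{thm:lower} is proved in Section \ref{sec:lower}, which needs only Section \ref{sec:cells}.
Theorem \ref{thm:upper} is proved in Section \ref{sec:upper}.

\section{Structure of $DF(C)$}\label{sec:structure}

We first describe how neighboring cells meet.
We then introduce a norm in which $F$ is nearly linear, and we prove two estimates on the inverse Jacobian.
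None of the constants depends on the distances $d_i$.

\subsection{Cells and junctions}\label{sec:cells}

Let $C\in\GG$.
If $[x_j-r_j,x_j+r_j]$ were contained in $[x_k-r_k,x_k+r_k]$ with $k\ne j$, the affine function $f_k-f_j$ would be positive wherever $f_j>0$, and $F_j$ would vanish. Hence
\begin{equation}\label{eq:nest}
|r_j-r_k|<|x_j-x_k|\qquad(j\ne k).
\end{equation}

For $0\le i\le n$, \emph{junction} $i$ is adjacent to those of the cells $i$ and $i+1$ that exist.
Let $s_i$ be the smallest radius of an adjacent cell.
Define the \emph{overlap} $o_i=r_i+r_{i+1}-d_i$, with $o_0=o_n=-\infty$.
If $o_i\le0$, the junction is \emph{free}: $h_i=0$, $\beta_i=x_i+r_i$, and $\alpha_{i+1}=x_{i+1}-r_{i+1}$.
Otherwise it is \emph{active}: $h_i>0$ and $\beta_i=\alpha_{i+1}=\gamma_i$.
An active junction is a \emph{valley} if $x_i\le\gamma_i\le x_{i+1}$.

At an active junction, $o_i\ge\sum_{j=i,i+1}h_i/(r_j+|\gamma_i-x_j|)$, with equality for valleys.
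If it is not a valley, then $d_i\le\max\{r_i,r_{i+1}\}$.
Together with \eqref{eq:nest}, this shows that at active junctions
\begin{equation}\label{eq:overlap}
\frac{h_i}{2s_i}\le o_i\le2s_i,\qquad o_i\le\frac{2h_i}{s_i}\ \text{ for valleys},\qquad o_i\ge s_i\ \text{ otherwise}.
\end{equation}
Integrating a parabola gives
\begin{equation}\label{eq:mass}
F_j=\ell_j\bar h_j,\qquad \bar h_j:=\frac{h_{j-1}+h_j}2+\frac{\ell_j^2}6.
\end{equation}

The matrix $A$ is symmetric and strictly diagonally dominant, with nonpositive off-diagonal entries.
Thus $G=G(C):=A^{-1}$ is nonnegative, and $F^{-1}$ preserves order. Also $G\ell=\one$.
If $g$ is the $k$th column of $G$, then $\sum_j\ell_jg_j=1$, and summing \eqref{eq:A} gives
\begin{equation}\label{eq:flux}
h_iV_i(g)=\sum_{j>i}\ell_jg_j\in[0,1]\quad(i\ge k),\qquad
h_iV_i(g)=-\sum_{j\le i}\ell_jg_j\in[-1,0]\quad(i<k).
\end{equation}

\subsection{Weak junctions}\label{sec:weak}

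Newton steps and relative residuals are unaffected by the scaling $(x,C,a)\mapsto(x/\rho,C/\rho^2,a/\rho^3)$.
In the rest of this section and in Section \ref{sec:upper}, we use these units.
The flat guess becomes $\one$, and
\[
b^0:=F(\one)\le\tfrac43\one\le a,\qquad \textstyle\sum_ja_j\le\frac43N.
\]
Let $\KK=\{C\in\GG:b^0/2\le F(C)\le2a\}$.
Since $F(\one/2)\le b^0/2$ and $\frac43r_j^3\le\int f$, we have $2^{-1/2}\le r_j\lesssim N^{1/3}$ on $\KK$.
At $C=\one$, each point of the support belongs to the cell of its nearest atom.
Integrating over $[x_j,x_j+1/4]$, we deduce that for $C\in\KK$,
\begin{equation}\label{eq:ninth}
\sum_{x_j\le x_k\le x_j+1/2}F_k(C)\ge\frac19.
\end{equation}
The same holds on the left of $x_j$.

Call junction $i$ \emph{weak} if $h_i\le\sqrt{s_i}/100$, and \emph{strong} otherwise. Put $H_i=h_i+\sqrt{s_i}$.

\begin{lemma}\label{lem:weak}
Let $C\in\KK$, and let cell $j$ be adjacent to junction $i$. Then $1\lesssim H_i\lesssim\bar h_j$.
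If $i$ is weak, then it is free or a valley, $F_j\ge1/9$, and $\ell_j\gtrsim r_j^{-1/2}$.
If moreover $0<i<n$, then $d_i\ge0.99(r_i+r_{i+1})>1$.
\end{lemma}

\begin{proof}
For strong junctions the claim follows from \eqref{eq:mass}.
Let $i$ be weak and, by symmetry, let $j=i+1$.
Since $r_j^2\ge1/2$, we have $|\alpha_j-x_j|=(r_j^2-h_i)^{1/2}\ge0.99r_j$.
Suppose $\alpha_j>x_j$.
The atoms in \eqref{eq:ninth} then lie at least $r_j/4$ to the left of $\alpha_j$.
Their cells form an interval starting at $\alpha_j$ on which $f'\le-r_j/2$.
Its mass is at most $h_i^2/r_j\le10^{-4}$, contradicting \eqref{eq:ninth}.

Thus $x_j-\alpha_j\ge0.99r_j$.
With the symmetric statement, this gives the type of the junction and the bound on $d_i$.
Then \eqref{eq:ninth}, applied on the left, gives $F_j\ge1/9$.
Finally, $\bar h_j=h_i+(x_j-\alpha_j)\ell_j-\ell_j^2/3$ lies between $0.3r_j\ell_j$ and $\sqrt{r_j}+r_j\ell_j$.
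The upper bound yields $\ell_j\gtrsim r_j^{-1/2}$, and then the lower bound yields $\bar h_j\gtrsim\sqrt{r_j}\gtrsim H_i$.
\end{proof}

\subsection{A norm for Newton steps}

For $C\in\KK$, define
\[
\theta_i=s_i^{-1/2}+|\max\{o_i,-1\}|,\qquad
\|z\|_C=\max\Big\{\max_{0<i<n}|V_i(z)|,\ \max_{j\text{ adjacent to }i}\frac{|z_j|}{r_j\theta_i}\Big\}.
\]
We always have $\theta_i\lesssim s_i$. At weak junctions, Lemma \ref{lem:weak} and \eqref{eq:overlap} give
\begin{equation}\label{eq:weakV}
o_i\le s_i^{-1/2},\qquad\theta_i\lesssim1,\qquad |V_i(z)|\le\max_{j=i,i+1}\frac{|z_j|}{r_j}.
\end{equation}
If $\|z\|_C\le\eta$ is small, passing from $C$ to $C+z$ changes each radius adjacent to $i$ by at most $\eta\theta_i$.
Hence it changes $o_i$ by at most $2\eta\theta_i$, and it changes $r_j$, $\theta_i$, and the norm by factors $1+O(\eta)$.

\begin{lemma}\label{lem:step}
Suppose $\frac34b^0\le F(C)\le\frac32a$, $\|z\|_C\le\eta$, and $|Az|\le\eta F(C)$, where $\eta$ is below a small absolute constant.
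Then the segment from $C$ to $C+z$ lies in $\KK$.
Along it, $\ell_j$ changes by $O(\eta\ell_j)$ and $h_i$ by $O(\eta H_i)$. Moreover,
\[
|F(C+z)-F(C)-Az|\lesssim\eta^2F(C).
\]
\end{lemma}

\begin{proof}
Dots denote derivatives along the segment.
Each overlap is analytic along it, so the formulas below hold at all but finitely many points.
We first show that at any point of $\KK$ where $\|z\|\lesssim\eta$ and $|\dot F|\lesssim\eta F$,
\begin{equation}\label{eq:diff}
|\dot h_i|\lesssim\eta H_i,\qquad|\dot\ell_j|\lesssim\eta\ell_j,\qquad|\ddot F_j|\lesssim\eta^2F_j.
\end{equation}

At a free junction, $\dot h_i=0$.
At an active one, $\dot\gamma_i=V_i$ and $\dot h_i=z_j+2(x_j-\gamma_i)V_i$ for either adjacent cell $j$.
In other words, $\dot h_i$ is the value at $\gamma_i$ of the affine function through $(x_i,z_i)$ and $(x_{i+1},z_{i+1})$.
In a valley this is a convex combination, and the same combination of the radii is at most $2s_i$ by \eqref{eq:nest}.
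So $|\dot h_i|\lesssim\eta\theta_is_i\lesssim\eta H_i$.
If $h_i\ge s_i^2/2$, we use the cell of smaller radius to get $|\dot h_i|\lesssim\eta s_i^2\lesssim\eta h_i$.

By symmetry, it remains to treat a junction with $\gamma_i>x_{i+1}$ and $0<h_i<s_i^2/2$. Here $\gamma_i-x_{i+1}\ge1/2$.
Let $i'>i$ be the first junction that is not of this kind.
Since $\beta_{i'}>x_{i'}$, it belongs to one of the cases already treated.
On $[\gamma_i,\beta_{i'}]$ we have $f'\le-1$, so $f\le h_i$ there and the interval has length at most $h_i$.
In particular, $|\dot h_{i'}|\lesssim\eta\bar h_{i'}\le\eta h_i$.
From \eqref{eq:A} and $h_j-h_{j-1}=\ell_j(2x_j-\alpha_j-\beta_j)$ we obtain
\[
h_j\dot h_j-h_{j-1}\dot h_{j-1}=(h_j-h_{j-1})\frac{\dot F_j}{\ell_j}-\ell_j(h_jV_j+h_{j-1}V_{j-1}).
\]
Summing over $i<j\le i'$ gives $h_i|\dot h_i|\lesssim\eta h_i^2$. This proves the first bound in \eqref{eq:diff}.

Differentiating \eqref{eq:mass} gives
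\[
2\dot F_j=\dot\ell_j(h_{j-1}+h_j+\ell_j^2)+\ell_j(\dot h_{j-1}+\dot h_j),
\]
and the second bound follows from Lemma \ref{lem:weak}.
Next, the identities $\dot h_j=z_j+2(x_j-\beta_j)\dot\beta_j$ and $\dot h_{j-1}=z_j+2(x_j-\alpha_j)\dot\alpha_j$ hold at free and active junctions alike.
Differentiating \eqref{eq:A} therefore gives
\[
\ddot F_j=\dot\ell_jz_j+\dot h_j\dot\beta_j-\dot h_{j-1}\dot\alpha_j
=\dot\ell_j(\dot h_{j-1}+\dot h_j)-2\ell_j\dot\alpha_j\dot\beta_j.
\]
An endpoint moves with velocity $V_i$ at an active junction and $\pm z_j/(2r_j)$ at a free one. Both are $O(\eta)$.
Since $\bar h_j\gtrsim1$, the third bound follows.

As long as $|\dot F|\le2\eta F(C)$, the segment stays in $\KK$ and \eqref{eq:diff} applies.
It improves this inequality to $|\dot F|\le(\eta+O(\eta^2))F(C)$.
By continuity, \eqref{eq:diff} holds along the whole segment, and we conclude by integrating it.
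\end{proof}

\subsection{The inverse Jacobian}

A \emph{block} is a maximal run of cells joined by strong junctions.

\begin{lemma}\label{lem:block}
If $C\in\KK$ and the sum of $|e_j|$ over each block is at most one, then $\|Ge\|_C\lesssim1$.
\end{lemma}

\begin{proof}
Let $g$ be the $k$th column of $G$.
At a weak junction with $k\le i<n$, Lemma \ref{lem:weak} and \eqref{eq:flux} give
\[
\sum_{j>i}\ell_jg_j\le\frac{h_i}{2d_i}g_i\lesssim\ell_ig_i.
\]
So the tail sum of $\ell_jg_j$ loses a fixed fraction at each weak junction, and likewise on the left.
Summing a geometric series, we find that $z=Ge$ satisfies $|h_iV_i(z)|\lesssim1$ at every junction and $\sum\ell_j|z_j|\lesssim1$ on every block.
In particular, $|V_i(z)|\lesssim1$ at strong junctions.

Let $j$ be adjacent to $i$.
The cells $k$ in \eqref{eq:ninth} lie in one block and satisfy $|z_k-z_j|\lesssim1$.
They form an interval, of length $W$ say, on which $|f'|\le4r_j$.
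Thus $1/9\le W(h_i+4r_jW)$, and
\[
|z_j|\lesssim1+1/W\lesssim h_i+\sqrt{r_j}\le2r_j\theta_i
\]
by \eqref{eq:overlap}. The bound on $V_i(z)$ at weak junctions now follows from \eqref{eq:weakV}.
\end{proof}

The next lemma will control the effect of perturbing the entries of $A$.
Order the $n$ cells and $n-1$ interior junctions from left to right, and call them \emph{sites}.
Let $Bz$ have entry $\sqrt{\ell_j}\,z_j$ at cell $j$ and $\sqrt{h_i/(2d_i)}\,(z_i-z_{i+1})$ at junction $i$.
Then $A=B^TB$.

\begin{lemma}\label{lem:ladder}
Let $S$ be a positive vector whose ratios $S_j/\ell_j$ are within a factor $Q$ of one another, and let $\Omega=|BG|S$. Then $|BGB^T|\,\Omega\lesssim\log(2Q)\,\Omega$.
\end{lemma}

\begin{proof}
Listing cells first, write $B\operatorname{diag}(\ell)^{-1/2}=\binom IJ$, and put
\[
T=\begin{pmatrix}I&J^T\\J&-I\end{pmatrix},\qquad\text{so that}\qquad
T^2=\begin{pmatrix}I+J^TJ&0\\0&I+JJ^T\end{pmatrix}.
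\]
From $T^{-1}=TT^{-2}$ we get $BGB^T=T^{-1}+\operatorname{diag}(0,I)$.
We also get that $\Gamma=|T^{-1}|$ satisfies $\sum_v\Gamma_{uv}^2=\Gamma_{uu}\in(0,1]$.

In the left-to-right order, $T$ is tridiagonal. Hence
\begin{equation}\label{eq:markov}
\Gamma_{uw}\Gamma_{vv}=\Gamma_{uv}\Gamma_{vw}\qquad(u\le v\le w).
\end{equation}
This classical identity holds because columns $v$ and $w$ of $T^{-1}$ obey the same recursion up to index $v$; vanishing off-diagonal entries are handled by continuity.
Let $D(u,w)$ be the sum of $\Gamma_{vv}$ over the sites from $u$ to $w$ inclusive.
In $\sum_v\Gamma_{uv}\Gamma_{vw}$, these sites contribute $D(u,w)\Gamma_{uw}$.
By \eqref{eq:markov} and the formula for the sum of squares, the remaining sites on each side contribute at most $\Gamma_{uw}$.
Fix $u$, and put $\pi_k=\Gamma_{uk}\sqrt{\ell_k}$ for each cell $k$. Then
\begin{equation}\label{eq:mean}
\Omega_u=\sum_k\pi_k\frac{S_k}{\ell_k},\qquad(\Gamma\Omega)_u\le\sum_k(D(u,k)+2)\,\pi_k\frac{S_k}{\ell_k}.
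\end{equation}

We claim that $\pi$ has exponential tails in $D$.
For a cell $k\ge u$, \eqref{eq:markov} and $G\ell=\one$ give $\sum_{k'\ge k}\pi_{k'}\le\pi_k/\Gamma_{kk}$.
So the tail sum of $\pi$ is multiplied by at most $e^{-\Gamma_{kk}}$ on passing cell $k$.
To account for the junctions, read the diagonal of $TT^{-1}=I$ as $\Gamma_{vv}=1-p_{v-1}-p_v$, where $p_v=T_{v,v+1}(T^{-1})_{v+1,v}$ and $p_0=p_{2n-1}=0$.
Each other $p_v$ is the absolute value of a quantity in \eqref{eq:flux}, so it lies in $[0,1]$.
An alternating sum of consecutive $\Gamma_{vv}$ thus has absolute value at most $3$.
Therefore the cells from $u$ up to, but excluding, $k$ contribute at least $(D(u,k)-5)/2$ to $D(u,k)$.

The same argument applies on the left of $u$.
The cells with $D(u,k)>\lambda$ thus carry a fraction $O(e^{-\lambda/2})$ of the weights $\pi_k$, and a fraction $O(Qe^{-\lambda/2})$ of the weights $\pi_kS_k/\ell_k$.
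The mean of $D(u,\cdot)$ in \eqref{eq:mean} is then $O(\log(2Q))$.
\end{proof}

\section{Proving the Lower Bound}\label{sec:lower}

In this section we use the original units, in which the weights sum to one.

\begin{lemma}\label{lem:chain}
Let $x_1\ge0$ and $1\le q<n$.
Suppose that $C^{(0)}\in\GG$ satisfies $C_j^{(0)}=(3a_j/4)^{2/3}$ and $o_{j-1}\le0$ for all $j>n-q$.
Then every sequence of Newton type satisfies
\[
\sum_jF_j(C^{(k)})\le\frac43X^3\quad\text{for all }k\le q,\qquad\text{where }X=x_n+\sqrt{C_n^{(0)}}.
\]
\end{lemma}

\begin{proof}
We show by induction on $k=1,\dots,q$ that $C^{(0)},\dots,C^{(k)}$ agree in all entries $j\ge n-q+k$.
Put $p=n-q+k-1$.
At $C^{(0)},\dots,C^{(k-1)}$, all junctions $i\ge p$ are free and all entries $j>p$ have their initial values.
This holds by hypothesis if $k=1$, and by induction otherwise.
These points lie in $\GG$, so Proposition \ref{pr:GZ} applies.
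Their residuals vanish in the entries $j>p$, and their Jacobians are block diagonal with respect to $\{1,\dots,p\}$ and its complement.
Sums, products, and inverses preserve this structure.
Hence $C^{(k)}-C^{(0)}$ vanishes in the entries $j>p$, which completes the induction.

In particular, $C_n^{(k)}=C_n^{(0)}$ for $k\le q$.
By \eqref{eq:nest}, every bubble then has $x_j+r_j\le X$, and so its support lies in $[-X,X]$.
It follows that $f(y)\le(X^2-y^2)_+$, which has integral $\frac43X^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For equal weights, $\frac43\rho^3=1/n$.
Place $n-q$ atoms at any distinct points of $[0,\rho]$, and put
\[
x_{n-q+i}=(2i+1)\rho,\qquad1\le i\le q.
\]
Lemma \ref{lem:chain} applies with $X=2(q+1)\rho$ and bounds the total mass by $8(q+1)^3/n$.
Taking $q=\lfloor(n/16)^{1/3}\rfloor-1$ proves (2).

For (1), take $q=1$ and rescale so that $\rho=1$.
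The first $n-1$ cells have total length at most $3$ and total mass at most $7/3$.
The Newton step $z$ has $z_n=0$, and summing its first $n-1$ equations gives
\[
\sum_{j<n}\ell_jz_j\ge\frac43(n-1)-\frac73>45.
\]
So some $z_j$ exceeds $15$.
The new radii satisfy $r_j>4$ and $r_n=1$, while $x_n-x_j\le3$. This violates \eqref{eq:nest}.

For (3), let $q=n-2$, and define $r$ and $\rho$ by $\rho=r/(40q)$ and $\frac43(2r^3+q\rho^3)=1$.
Put two atoms of weight $\frac43r^3$ at $0$ and $r/20$.
Put $q$ atoms of weight $\frac43\rho^3\gtrsim n^{-3}$ at the points $\frac{21}{20}r+(2i-1)\rho$, $1\le i\le q$.
Both initial guesses lie in $\GG$ and satisfy the hypotheses of Lemma \ref{lem:chain}, with $X=1.1r$.
The total mass is at most $1.1^3/2<2/3$.
\end{proof}

\section{Proving the Upper Bound}\label{sec:upper}

We return to the units of Section \ref{sec:weak}.
We first find a region in which Newton's method converges.
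We then show that this region is large at most points of the continuation path, and finally we count the failed attempts.

\subsection{A region of quadratic convergence}

\begin{proposition}\label{pr:basin}
There is an absolute constant $c_0>0$ with the following property.
Let $b^0\le b^*\le a$ and $C^*=F^{-1}(b^*)$.
Let $0\le S\le b^*$ be such that $\|G(C^*)e\|_{C^*}\le1$ whenever $|e|\le S$. Suppose
\[
|b'-b^*|,\ |b''-b^*|\le\frac{c_0}{\log N}\Big(S+\frac{b^*}N\Big).
\]
Then the undamped Newton iterates for $F(C)=b''$, started at $F^{-1}(b')$, stay in $\GG$, and the $k$th satisfies $|F(C)-b''|\le2^{-2^k}b''$.
\end{proposition}

\begin{proof}
Stars denote quantities at $C^*$, and junctions are classified at $C^*$.
Let $\chi$ be the indicator vector of the cells adjacent to a weak junction, and put $\tilde S=S+b^*/N+\chi$.
By Lemma \ref{lem:weak}, $N^{-1}\lesssim\tilde S_j/\ell_j^*\lesssim N$.
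By Lemma \ref{lem:block}, $\|G^*e\|_{C^*}\lesssim1$ whenever $|e|\le\tilde S$.
Put $\Omega=|B^*G^*|\tilde S$, and let $\|z\|_\Omega$ be the least $\eta$ such that $|B^*z|\le\eta\Omega$. Then
\begin{equation}\label{eq:norms}
\|G^*e\|_\Omega\le1\ \text{ for }|e|\le\tilde S,\qquad\|z\|_{C^*}\lesssim\|z\|_\Omega.
\end{equation}
For the second inequality, note that each entry of $\Omega$ equals the corresponding entry of $B^*G^*e$ for some $|e|\le\tilde S$, and use \eqref{eq:weakV} at free junctions.

Let $\mathcal U(\delta)$ be the set of $C\in\GG$ such that
\[
\|C-C^*\|_{C^*}\le\delta,\qquad|\ell-\ell^*|\le\delta\ell^*,\qquad|h-h^*|\le\delta H^*.
\]
For small $\delta$, the norms $\|\cdot\|_C$ on this set are equivalent, and $F_j(C)=(1+O(\delta))b_j^*$ by \eqref{eq:mass} and Lemma \ref{lem:weak}.
We claim that if $C',C''\in\mathcal U(\delta)$ satisfy $|\ell'-\ell''|\le\eta\ell^*$ and $|h'-h''|\le\eta H^*$, then
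\begin{equation}\label{eq:perturb}
\|G^*(A(C')-A(C''))z\|_\Omega\lesssim\eta\log N\,\|z\|_\Omega.
\end{equation}
The cells and strong junctions contribute to $(A(C')-A(C''))z$ a vector $(B^*)^T\xi$ with $|\xi|\lesssim\eta|B^*z|$. Lemma \ref{lem:ladder} handles this part.
A junction with $o_i^*<-(s_i^*)^{-1/2}$ has $\theta_i^*\le2|o_i^*|$, so it is free throughout $\mathcal U(\delta)$ and contributes nothing.
At any other weak junction, $H_i^*\theta_i^*\lesssim1$, and \eqref{eq:weakV} gives $|(h_i'-h_i'')V_i(z)|\lesssim\eta\|z\|_{C^*}$.
These junctions contribute a vector bounded by $O(\eta\|z\|_{C^*})\chi$, which \eqref{eq:norms} handles. This proves \eqref{eq:perturb}.

Fix $\delta=c_1/\log N$ with $c_1$ a small absolute constant.
Then \eqref{eq:perturb} gives $\|G(C)e\|_\Omega\le2\|G^*e\|_\Omega$ for $C\in\mathcal U(\delta)$.
Measure a residual $e=b-F(C)$ by
\[
\nu=\max\Big\{\|G^*e\|_\Omega,\ \max_j|e_j|/b_j^*\Big\}.
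\]
Suppose $C\in\mathcal U(\delta')$ with $\delta'\le\delta/2$, and suppose $\nu/\delta$ is small.
Lemma \ref{lem:step} applies to the Newton step $z=G(C)e$ with $\eta=O(\nu)$.
So the segment from $C$ to $C+z$ lies in $\mathcal U(\delta'+O(\nu))$, and the new residual is bounded by $O(\nu^2)b^*$.
That residual also equals $-\int_0^1(A(C+\tau z)-A(C))z\,d\tau$.
By \eqref{eq:perturb}, the new value of $\nu$ is therefore $O(\nu^2\log N)$.

Consequently, if $\delta'\le\delta/4$ and the initial size $\nu_0$ is a sufficiently small multiple of $\delta$, all iterates lie in $\mathcal U(\delta'+O(\nu_0))$ and $\nu_k\le2^{1-2^k}\nu_0$.
Apply this first from $C^*$ with target $b'$.
The iterates converge to $F^{-1}(b')$, which thus lies in $\mathcal U(\delta/4)$ if $c_0$ is small.
Now apply it from $F^{-1}(b')$ with target $b''$, where $\nu_0\le4c_0/\log N$.
\end{proof}

\subsection{Fast collisions are rare}

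Let $C(t)=F^{-1}(b(t))$ for $0\le t\le1$, and put
\[
S(t)=t(a-b^0)\le b(t),\qquad w=G(C(t))S(t)=tC'(t)\ge0,\qquad
\Lambda(t)=\max_{|e|\le S(t)}\|G(C(t))e\|_{C(t)}.
\]
Roughly speaking, Proposition \ref{pr:basin} allows a relative change of $t$ of order $1/(\Lambda(t)\log N)$.
To estimate $\Lambda$, define
\[
R(y)=\max_k\frac{r_k(1)^2}{r_k(1)+|y-x_k|},
\]
using the radii at $t=1$.
This function is $1$-Lipschitz and at most $N^{1/3}$.
It is bounded by a constant times the Hardy--Littlewood maximal function of $\sqrt{f^{(C(1))}}$.
Since the maximal operator is bounded on $L^2(\R)$,
\begin{equation}\label{eq:maximal}
\int_\R R^2\lesssim N.
\end{equation}
The radii are nondecreasing in $t$, so $R(y)\ge r_k^2/(r_k+|y-x_k|)$ at every time. In particular, $R\ge r_k/2$ on $E_k$.

\begin{lemma}\label{lem:speed}
At any time $t$, let $z=Ge$ with $|e|\le b(t)$.
Let $y_0$ be the endpoint of cell $j$ at an adjacent junction $i$.
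If $i$ is active, then $|V_i(z)|\lesssim R(y_0)$. If $i$ is free, then $|z_j|\le9R(y_0)r_j$.
\end{lemma}

\begin{proof}
We first check that $f(y)\le h_i+9R(y_0)|y-y_0|$. Let $y\in E_k$.
If $|y_0-x_k|\le2r_k$, then $f_k(y)-f_k(y_0)\le3r_k|y-y_0|$ and $r_k\le3R(y_0)$.
Otherwise $f(y)\le r_k^2$ and $3|y-y_0|\ge r_k+|y_0-x_k|$. The inequality follows in both cases.

The vector $\psi_k=y_0-x_k$ has $V(\psi)\equiv1/2$, and \eqref{eq:A} gives $(A\psi)_k=\int_{E_k}(y_0-y)\,dy$.
If $i$ is free, say with $j=i$, then $G$ is block diagonal and $|e_k|\le9R(y_0)(A\psi)_k$ for $k\le i$.
Hence $|z_i|\le9R(y_0)\psi_i=9R(y_0)r_i$.

If $i$ is active, let $v_k$ be the value of $V_i$ on the $k$th column of $G$.
By \eqref{eq:flux}, $|v_k|\le1/h_i$ and $v_k(A\psi)_k\ge0$.
Applying $V_i$ to $\psi=GA\psi$ gives
\[
\sum_k|v_k|\int_{E_k}|y-y_0|\,dy=\frac12.
\]
Now $f(y)\le h_i\one_{\{|y-y_0|\le\sqrt{h_i}\}}+(9R(y_0)+\sqrt{h_i})|y-y_0|$, and $\sqrt{h_i}\le r_j\le2R(y_0)$.
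Therefore $|V_i(z)|\le\sum_k|v_k|F_k\lesssim R(y_0)$.
\end{proof}

\begin{proposition}\label{pr:rare}
There is an absolute constant $K_0\ge1$ such that, for all $\lambda\ge K_0N^{1/3}$,
\[
\int_{\{0<t\le1\,:\,\Lambda(t)>\lambda\}}\frac{dt}t\lesssim\frac{N\log^2N}{\lambda^3}.
\]
\end{proposition}

\begin{proof}
We will attribute each such time to the rapid growth of one of a few monotone quantities.

\emph{Step 1: the value function.}
Let $U(x)=U(x,t)=\min_y\{(x-y)^2+f(y)\}$, which is nondecreasing in $t$.
The function being minimized is convex in $y$, with slope $2(x_k-x)$ on $E_k$.
Thus $U(x_k)=C_k$, attained on $E_k$. For $x_i\le x\le x_{i+1}$,
\[
U(x)=h_i+(x-\gamma_i)^2\ \text{ if $i$ is active},\qquad
U(x)=\operatorname{dist}(x,[\beta_i,\alpha_{i+1}])^2\ \text{ if $i$ is free},
\]
where $x_0=\beta_0=-\infty$ and $x_{n+1}=\alpha_{n+1}=+\infty$.
Each junction turns from free to active at most once, and we discard those times.
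Then $w(x):=t\partial_tU(x,t)$ is continuous and piecewise affine, with $w(x_k)=w_k$.
It vanishes on $[\beta_i,\alpha_{i+1}]$ when $i$ is free.
If $y$ is a minimizer for $x$, the formulas above and Lemma \ref{lem:speed} give
\begin{equation}\label{eq:U}
\sqrt{U(x)}\le2R(y),\qquad|\partial_xw(x)|\lesssim R(y),
\end{equation}
the latter wherever the derivative exists.

For $I=[x,x']$, put $o_I=\sqrt{U(x)}+\sqrt{U(x')}-|I|$.
This is nondecreasing in $t$, and it equals $o_i$ when $I=[x_i,x_{i+1}]$.
Consider the intervals $[x_i,x_{i+1}]$, $0<i<n$, and the \emph{grid intervals} $[m2^l,(m+3)2^l]$, with $m,l\in\mathbb Z$ and $1\le2^l\le N$.
Call one of these \emph{heavy} if $\int_IR^2\ge c\lambda^2$, where $c$ is a small absolute constant.
By \eqref{eq:maximal}, there are $O(N\lambda^{-2}\log N)$ heavy intervals.
We claim that whenever $\Lambda(t)>\lambda$, some heavy $I$ satisfies
\begin{equation}\label{eq:event}
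|o_I|\le N,\qquad t\,\partial_to_I\gtrsim\lambda\,(|o_I|+1/N).
\end{equation}
For a fixed $I$, such times have measure at most $O(\lambda^{-1})\int_{-N}^N(|o|+1/N)^{-1}do=O(\lambda^{-1}\log N)$ with respect to $dt/t$.
So the claim implies the proposition.

Suppose $\Lambda(t)>\lambda$.
By Lemma \ref{lem:speed} and \eqref{eq:weakV}, the terms $|V_i|$ in the norm are $O(N^{1/3})$.
Since $|Ge|\le w$, there must be a cell $j$ adjacent to a junction $i$ with
\begin{equation}\label{eq:bad}
w_j>\lambda r_j\theta_i.
\end{equation}
Let $y_0$ be the endpoint of $E_j$ at $i$, and let $R_0=R(y_0)\ge r_j/2$.
Below we choose a large absolute constant $K\ge9$, and then $K_0$ and $c$ in terms of $K$.

\emph{Step 2: the case $w_j\le KR_0r_j$.}
Here $\theta_i<KR_0/\lambda\le1/2$ if $K_0\ge2K$.
So $0<i<n$, $s_i>4$, $|o_i|<1/2$, and $\theta_i=s_i^{-1/2}+|o_i|$.
By \eqref{eq:overlap}, the junction is free or a valley.
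Thus $I=[x_i,x_{i+1}]$ contains $y_0$, and it has length at least $s_i$.
Since $R$ is $1$-Lipschitz, $\int_IR^2\gtrsim s_iR_0^2\ge\lambda^2/K^2$, so $I$ is heavy.
Also $t\partial_to_i\ge w_j/(2r_j)>\lambda\theta_i/2$, which gives \eqref{eq:event}.

\emph{Step 3: the case $w_j>KR_0r_j$.}
By Lemma \ref{lem:speed}, the junction is active.
We show that cell $j$ is being squeezed between two larger bubbles. Put
\[
\sigma=\min\Big\{\frac{10w_j}{KR_0},\,20R_0\Big\}\ge10r_j.
\]
If $|x-y_0|\le\sigma$, then $U(x)\le h_i+\sigma^2\le4\sigma^2$.
Any minimizer $y$ for $x$ therefore has $|y-x|\le2\sigma$ and $R(y)\le61R_0$.
By \eqref{eq:U}, $w(x)\ge w_j/2$ for all such $x$, provided $K$ is large.

Choose a grid interval $I=[x,x']$ with $y_0-x$ and $x'-y_0$ in $[\sigma/4,\sigma]$.
Its interior contains $[x_j,x_j+1/2]$.
Let $x_p,\dots,x_q$ be the atoms in its interior.
Since $w>0$ on $I$, their cells form an interval $[\alpha_p,\beta_q]$, whose endpoints are minimizers for $x$ and $x'$ respectively.
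This interval contains $y_0$ and has length $W\le6\sigma\lesssim R_0$.
On it we have $|f'|\le4\sigma$, and hence $f\le h_i+4\sigma W$.
Sum the equations $Aw=S(t)$ over these cells, and apply Lemma \ref{lem:speed} at the two ends:
\[
\frac{Ww_j}2\le\sum_{k=p}^q\ell_kw_k\lesssim R_0(h_i+\sigma W).
\]
Because $R_0\sigma\le10w_j/K$, for large $K$ this implies $W\le h_i/\sigma\le R_0/5$.

Now \eqref{eq:U} gives $\sigma/4-W\le\sqrt{U(x')}\le2(R_0+W)$.
So $\sigma<20R_0$, and therefore $w_j=KR_0\sigma/10$.
Next, \eqref{eq:ninth} gives $1/9\le W(h_i+4\sigma W)\le5h_i^2/\sigma$.
By \eqref{eq:bad} and \eqref{eq:overlap},
\[
w_j\gtrsim\lambda(h_i+1)\gtrsim\lambda\sqrt\sigma.
\]
Thus $\int_IR^2\gtrsim\sigma R_0^2\gtrsim\lambda^2$, and $I$ is heavy.
Finally, $o_I\ge-W$, while testing the minimum at $y_0$ gives $o_I\le4h_i/\sigma$.
So $|o_I|\le4h_i/\sigma\le N$, and
\[
t\,\partial_to_I\ge\frac{w(x)}{2\sqrt{U(x)}}\ge\frac{w_j}{8\sigma}\gtrsim\lambda\,\frac{h_i+1}\sigma.
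\]
This gives \eqref{eq:event}.
\end{proof}

\subsection{Counting the steps}

When atoms are close together, some entries of $b^0$ are tiny.
The next lemma shows that a single step removes this dependence on the positions.

\begin{lemma}\label{lem:first}
If $0<t\le N^{-4}$, one Newton step from $\one$ with target $b(t)$ gives a point accurate at $t$.
\end{lemma}

\begin{proof}
The step is $z=Ge$ with $e=t(a-b^0)\ge0$.
By Lemma \ref{lem:block}, $|z_j|$ and $|V_i(z)|$ are $O(\eta)$, where $\eta=N^{-3}$.
So all $\alpha_j$ and $\beta_j$ move by $O(\eta)$.
Regard $\bar h_j$, the mean of $f_j$ between $\alpha_j$ and $\beta_j$, as a polynomial in $C_j$, $\alpha_j-x_j$, and $\beta_j-x_j$.
It also changes by $O(\eta)$, and so it stays positive.
By Proposition \ref{pr:GZ}, it suffices to show that the new value of $\ell_j\bar h_j$ is $(1+O(\eta))b_j(t)$.

If $\ell_j\ge1/2$ initially, then $b_j^0\gtrsim1$ and this is clear.
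Otherwise both neighbors of $x_j$ are within distance one.
Then $\ell_j=\gamma_j-\gamma_{j-1}$ throughout the step, and both endpoints move affinely.
The equation $e_j=\dot\ell_j\bar h_j+\ell_j\dot{\bar h}_j$ gives $|\dot\ell_j|\lesssim e_j+\eta\ell_j\lesssim b_j(t)$.
The error of linearization is thus $O(\eta|\dot\ell_j|+\eta^2\ell_j)=O(\eta b_j(t))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Every failure creates two further attempts, so it is enough to count failures.
By Lemma \ref{lem:first}, only $O(\log N)$ intervals starting at $0$ can fail, and all other attempted intervals lie in $[N^{-4}/2,1]$.
Each of the latter is a dyadic subinterval of some $[2^{-l},2^{1-l}]$. Write its length as $\delta2^{-l}$.
For a fixed $\delta\in\{1,\frac12,\frac14,\dots\}$, there are $O(\delta^{-1}\log N)$ such intervals.
They have disjoint interiors, and each has measure at least $\delta/2$ with respect to $dt/t$.

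Let $\delta_0=c_0K_0^{-1}N^{-1/3}(\log N)^{-4/3}$.
There are $O(N^{1/3}\log^{7/3}N)$ intervals with $\delta>\delta_0$ in all.
Now let $\delta\le\delta_0$, and put $\lambda=c_0/(\delta\log N)\ge K_0N^{1/3}$.
Suppose the interval contains a time $t^*$ with $\Lambda(t^*)\le\lambda$. Throughout the interval,
\[
|b(t)-b(t^*)|\le\delta S(t^*)=\frac{c_0}{\log N}\cdot\frac{S(t^*)}\lambda.
\]
For large $N_0$, the error at the starting point is at most $N^{-2}b(t^*)\le c_0b(t^*)/(N\log N)$.
Proposition \ref{pr:basin} therefore applies with $b^*=b(t^*)$ and $S=S(t^*)/\lambda$, and the attempt succeeds.

So $\Lambda>\lambda$ on the whole of any failed interval.
By Proposition \ref{pr:rare}, the number of failures with this value of $\delta$ is
\[
O\big(\delta^{-1}\lambda^{-3}N\log^2N\big)=O\big(\delta^2N\log^5N\big).
\]
The sum over $\delta\le\delta_0$ is again $O(N^{1/3}\log^{7/3}N)$.
Each attempt uses $O(\log\log N)$ steps, so a point accurate at $t=1$ is found within $O(N^{1/3}\log^3N)$ steps.
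From there, Proposition \ref{pr:basin} with $b^*=b''=a$ and $S=0$ gives relative residual $\varepsilon$ after $O(\log\log(1/\varepsilon))$ more.
\end{proof}

\section{Conclusion}

For $n$ atoms of equal weight and the initial guess of \cite{GZ}, the worst-case number of Newton-type steps needed to reach a fixed small residual is $n^{1/3}$, up to logarithmic factors.
Damping cannot lower this order.
With continuation, and in exact arithmetic, small distances between atoms do not raise it.
Our lower bound does not address other initial guesses or methods that take steps from points with empty cells, and our upper bound is for continuation rather than plain damping.
We leave open whether plain damping can attain the same order, whether the logarithms can be removed, and what the right exponent is in higher dimensions.

\end{document}
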